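\documentclass[a4paper,12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{url}

\allowdisplaybreaks

\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\set}[1]{\left\{ #1 \right\}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mY}{\mathbf{Y}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newenvironment*{proof}{\begin{trivlist}\item[]
\noindent\textbf{Proof:}}{$\Box$\par\end{trivlist}}

\title{From Words onto Letters:\\
  A Double Logarithm Law\\ for Finite Invertible Dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{titlepage}
\maketitle

\begin{abstract}
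  D\k{e}bowski's normalized transport turns a stationary ergodic
  measure on sequences of words into one on sequences of letters. For
  a self-avoiding code, it is a bijection between two classes of
  measures that depend on the code. We ask what it costs to make these
  classes large when each word has a fixed spelling. Call a dictionary
  over a finite alphabet $\theta$-invertible if every stationary
  ergodic measure on letters with entropy rate above $\theta$ is the
  transport of exactly one stationary ergodic measure on words. For a
  fully supported IID source of letters with entropy $h>\theta\ge 0$,
  we prove that the largest mean word length of a $\theta$-invertible
  dictionary with at most $V$ words is
  $(e^\gamma+o(1))\ln\ln V/(h-\theta)$, where $\gamma$ is Euler's
  constant. Without invertibility, the optimum is asymptotic to
  $\ln V/h$. For $\theta=0$, our bound is asymptotically attained by
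  dictionaries whose transport is a bijection between all stationary
  ergodic measures on both sides. The order $\ln\ln V$ persists for
  Markov sources with positive transition probabilities. We also
  construct an infinite dictionary that inverts every stationary
  ergodic measure on letters. Finally, for the same IID sources, we
  show that a spelling which depends on a finite context can combine
  bijectivity with a mean word length asymptotic to $\ln V/h$.
\end{abstract}

\end{titlepage}

\section{Introduction}
\label{secIntroduction}

Imagine that a text is composed of entries of a fixed dictionary and
printed without spaces. A statistical model of the words determines a
statistical model of the letters. Can the dictionary be designed so
that every model of the letters arises in this way, and from only one
model of the words? The alphabet itself is such a dictionary, but its
words are as short as possible. How long can the words be if the
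dictionary has $V$ entries?

These questions come from the work of D\k{e}bowski \cite{Debowski24},
who asked for a bijection between stationary ergodic measures on words
and on letters that is driven by a variable-length code. Building on
\cite{GrayKieffer80, Debowski10}, he showed that a mapping called the
normalized transport is such a bijection whenever the code is
self-avoiding. Its domain and its range depend on the code. For a
comma-separated code, for example, the range omits every source that
never prints the comma. The natural way to strengthen this result is
to require that the bijection cover all stationary ergodic measures,
or at least all those whose entropy rate per letter exceeds a
threshold $\theta$. We call a dictionary totally invertible in the
first case and $\theta$-invertible in the second.

The known bounds do not suggest that this requirement is expensive.
For an IID source with entropy $h$, the mean word length cannot exceed
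$\ln V/h$, and Tunstall's dictionaries attain this value
asymptotically \cite{Tunstall67}. A complete prefix-free dictionary
with a synchronizing string inverts every ergodic source that emits
this string, and almost all complete binary prefix-free dictionaries
have one \cite{FreilingOthers03}. Circular codes are constrained by
the count of necklaces \cite[Chapter 7]{BerstelOthers10}, but they can
still have words of length proportional to $\ln V$. They achieve this
by leaving some texts without a parsing. The T-codes of Titchener
\cite{Titchener84} parse every text and lose synchronization only on
periodic stretches. However, their size doubles at each step of the
construction, and one might expect a better design to avoid this.

We show that, to the first order of the mean word length, no better
design exists. For a fully supported IID source with entropy
$h>\theta\ge0$, the largest mean word length of a $\theta$-invertible
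dictionary with at most $V$ words is
\begin{align}
  \label{Law}
  (e^\gamma+o(1))\frac{\ln\ln V}{h-\theta},
  \qquad V\to\infty,
\end{align}
where $\gamma=0.577\ldots$ is Euler's constant. Thus the size of a
finite invertible dictionary must be doubly exponential in its mean
word length. For the uniform source, this holds even if invertibility
is required only for measures within one percent of the maximal
entropy rate. The upper bound assumes neither prefix-freeness nor
unique decodability. For $\theta=0$, it is matched by suitable
T-codes, which are totally invertible. For $\theta>0$, it is matched
by a variant that processes words in batches. For Markov sources with
positive transition probabilities, we obtain the order $\ln\ln V$ but
not the constant.

The upper bound rests on the following mechanism. Invertibility forces
a ratio of two zeta functions to have no zeros or poles in a polydisc.
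The size of the dictionary controls this ratio, so the Taylor
coefficients of its logarithm are at most of order $\ln V$, up to an
exponential factor. This is compatible with long words only if $\ln V$
is exponentially large. The last step follows the pattern of
Littlewood's conditional bound on $L(1,\chi)$ \cite{Littlewood28}.

Two constructions complete the picture. First, there is an infinite
totally invertible dictionary. It gives a bijection onto all
stationary ergodic measures on letters in the setting that opens
\cite{Debowski24}, with countably many words and finitely many
letters. Second, law (\ref{Law}) is specific to fixed spellings. If
the spelling of a word may depend on a finite context, then a
bijection between all stationary ergodic measures is compatible with
the mean word length $(1+o(1))\ln V/h$ for a given fully supported IID
source.

Section \ref{secPreliminaries} recalls the normalized transport.
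Section \ref{secDictionaries} introduces invertible dictionaries and
constructs examples. Section \ref{secLength} states and proves the
main theorems. Context-dependent spelling is treated in Section
\ref{secContext}, and Section \ref{secProblems} lists some questions
that remain open.

\section{Preliminaries}
\label{secPreliminaries}

The set of letters $\Y$ has $D$ elements, where $2\le D<\infty$, and
the set of words $\X$ is countable. We write $\Y^+$ for the set of
non-empty strings, $\abs{u}$ for the length of a string $u$, and $T$
for the shift on any space of two-sided sequences. From now on, an
\emph{ergodic measure} means a stationary ergodic probability measure.
The entropy rate $h(P)$ is measured in nats.

A \emph{spelling} is a measurable function $\psi:\X^\Z\to\Y^+$. It
defines the code
\begin{align}
  g(x):=\ldots\psi(T^{-2}x)\psi(T^{-1}x);\psi(x)\psi(Tx)\ldots\,,
\end{align}
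where the semicolon precedes the first letter. Let $P_X$ be an ergodic
measure on $\X^\Z$ whose \emph{mean word length}
$\int\abs{\psi}dP_X$ is finite. Its normalized transport is the
ergodic measure
\begin{align}
  \label{Transport}
  \Phi_\psi(P_X)(B):=
  \frac{\int\sum_{l=0}^{\abs{\psi(x)}-1}
  \mathbf{1}\set{T^lg(x)\in B}\,dP_X(x)}{\int\abs{\psi}dP_X}.
\end{align}
In \cite{Debowski24}, the length $\abs{\psi(x)}$ is replaced by the
quasi-period $L_g(x)$, which is the least $j\ge1$ with
$T^jg(x)=g(Tx)$. The two numbers can differ only if $g(x)$ is
periodic. If this happens with positive probability then both formulas
give the uniform measure on one periodic orbit. So the two definitions
agree.

A code $g$ is \emph{self-avoiding} on an invariant measurable set
$\Omega_X\subset\X^\Z$ if it is injective on $\Omega_X$ and
$T^jg(x)\notin g(\Omega_X)$ for all $x\in\Omega_X$ and $0<j<L_g(x)$.
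We use the following form of the correspondence between induced
transformations and towers, which goes back to Kakutani
\cite{Kakutani43} and Kac \cite{Kac47}.

\begin{proposition}[\mbox{\cite[Theorem 1]{Debowski24}}]
  \label{propSource}
  Let $g$ be self-avoiding on $\Omega_X$. The normalized transport is
  a bijection from the ergodic measures $P_X$ on $\Omega_X$ with
  $\int L_g\,dP_X<\infty$ to the ergodic measures $P_Y$ with
  $P_Y(g(\Omega_X))>0$. Its inverse is
  \begin{align}
    \label{Inverse}
    P_X(A)=P_Y(g(A))/P_Y(g(\Omega_X)).
  \end{align}
\end{proposition}

A \emph{positive Markov source} of order $r\ge0$ is a stationary
measure $P$ on $\Y^\Z$ that emits letter $a$ after a context
$s\in\Y^r$ with probability $p_{s,a}>0$. For $r=0$, it is a fully
supported IID source. We write $P(u)$ for the probability of a string
$u$. We need the standard large deviation bound \cite[Section
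3.1]{DemboZeitouni98}: for every $\epsilon>0$, the probability of
\begin{align}
  \label{Deviations}
  \set{u\in\Y^m:\abs{\ln P(u)+mh(P)}>\epsilon m}
\end{align}
decays exponentially in $m$.

\section{Invertible dictionaries}
\label{secDictionaries}

A \emph{dictionary} is a non-empty set $C\subset\Y^+$. It defines the
set of words $\X=C$ and the spelling $\psi(x)=x_1$, whose normalized
transport we denote $\Phi_C$. The code $g$ is then a code extension in
the sense of \cite{Debowski24}.

It is convenient to keep the word boundaries visible. A \emph{parsing}
of $y\in\Y^\Z$ is a set of \emph{cuts} $\Pi\subset\Z$, unbounded in
both directions, such that $y_{i+1}\ldots y_j\in C$ for any two
consecutive cuts $i<j$. Let $\Sigma_C$ be the set of such pairs
$(y,\Pi)$, regarded as sequences over $\Y\times\set{0,1}$. The code
that spells the words and marks their last letters is self-avoiding on
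$C^\Z$. Hence, by Proposition \ref{propSource}, ergodic measures on
$C^\Z$ with a finite mean word length correspond bijectively to
ergodic measures on $\Sigma_C$. Under this correspondence, $\Phi_C$
simply forgets the cuts. An ergodic measure on $\Sigma_C$ that
projects to $P_Y$ is called a \emph{lift} of $P_Y$.

\begin{definition}[invertible dictionary]
  Let $0\le\theta<\ln D$. A dictionary $C$ is called
  $\theta$-invertible if every ergodic measure $P_Y$ on $\Y^\Z$ with
  $h(P_Y)>\theta$ has exactly one lift. It is called totally
  invertible if every ergodic measure on $\Y^\Z$ has exactly one lift.
  When the lift is unique, its mean word length is denoted
  $\mu_C(P_Y)$.
\end{definition}

In this definition, all sequences of words are admitted. Tokenizers
that secure uniqueness by forbidding most sequences of words are a
different matter, and our bounds do not concern them.

\begin{example}[three binary dictionaries]
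  The infinite dictionary $\set{0^j1:j\ge0}$ is $0$-invertible. It is
  not totally invertible since the constant sequence of zeros has no
  parsing. The dictionary $\set{00,01,10,11}$ is not
  $\theta$-invertible for any $\theta<\ln 2$. Indeed, toss a fair coin
  and a slightly biased coin alternately. The words may begin with
  either coin, which gives two lifts. The dictionary $\set{0,10,11}$
  is totally invertible by Proposition \ref{propAugmentation} below.
\end{example}

Our examples are built with a single operation.

\begin{definition}[augmentation]
  Let $C$ be a finite prefix-free dictionary. A batch is a non-empty
  set $B\subset C$ of words of equal length. The augmentation of $C$
  by $B$ is the dictionary
  \begin{align}
    C[B]:=(C\setminus B)\cup\set{vw:v\in B,\ w\in C}.
  \end{align}
\end{definition}
The dictionary $C[B]$ is prefix-free and
\begin{align}
  \label{Size}
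  \abs{C[B]}-1=(\abs{C}-1)(1+\abs{B}).
\end{align}
For $\abs{B}=1$, this is the simple T-augmentation of Titchener
\cite{Titchener84}. The synchronization argument in the next proof is
the basic observation about T-codes, restated for measures.

\begin{proposition}
  \label{propAugmentation}
  Let $B$ be a batch of words of length $\ell$ in a finite prefix-free
  dictionary $C$.
  \begin{enumerate}
  \item If $C$ is $\theta$-invertible and $\abs{B}\le e^{\theta\ell}$
    then $C[B]$ is $\theta$-invertible.
  \item If $C$ is totally invertible and $\abs{B}=1$ then $C[B]$ is
    totally invertible.
  \end{enumerate}
\end{proposition}
\begin{proof}
  Splitting each new word $vw$ into $v$ and $w$ defines a map
  $\Sigma_{C[B]}\to\Sigma_C$ that commutes with the shift. Let
  $\lambda$ be the unique lift of $P_Y$ to $\Sigma_C$. The lifts of
  $P_Y$ to $\Sigma_{C[B]}$ are the ergodic measures that this map
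  sends to $\lambda$.

  Suppose that words outside $B$ have positive probability under
  $\lambda$. Then they almost surely occur arbitrarily far to the
  left. The cut after such a word must be kept, and to the right of a
  kept cut the grouping is forced. The groupings that start from
  different such cuts agree, since a word outside $B$ always ends a
  group. So almost every point has exactly one preimage, given by a
  measurable rule that commutes with the shift. Hence there is exactly
  one lift.

  Otherwise all words belong to $B$ almost surely, so
  $h(P_Y)\le\ell^{-1}\ln\abs{B}$. In the first claim, such measures
  need not be considered. In the second claim, we have $B=\set{v}$,
  and the only lift is given by the constant sequence of words $vv$.
\end{proof}

Infinitely many augmentations may erase all cuts. This can be avoided
by a suitable choice of words.

\begin{example}[an infinite dictionary]
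  \label{exInfinite}
  Fix letters $a\neq b$. Put $C_0:=\Y$ and
  $C_k:=C_{k-1}[\set{ab^{k-1}}]$. This is well defined because $b$ is
  never removed, so $ab^k\in C_k$. Let $C_\infty$ consist of the
  strings that belong to $C_k$ for all large $k$. It is prefix-free,
  and it is infinite since it contains all strings $ab^kab^k$. For
  $\Y=\set{a,b}$, we obtain
  \begin{align}
    C_\infty=\set{b}\cup
    \set{ab^{n_1}ab^{n_2}\ldots ab^{n_j}ab^{n_j}:
    j\ge1,\ n_1>\ldots>n_j\ge0}.
  \end{align}
\end{example}

\begin{proposition}
  \label{propInfinite}
  The dictionary $C_\infty$ is totally invertible. That is, its
  normalized transport is a bijection from the ergodic measures on
  $C_\infty^\Z$ with a finite mean word length onto all ergodic
  measures on $\Y^\Z$.
\end{proposition}
\begin{proof}
  Let $P_Y$ be ergodic and let $\lambda_k$ be its unique lift to
  $\Sigma_{C_k}$. Each word of $C_\infty$ splits uniquely into words
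  of $C_k$, and the splitting is trivial for large $k$. Splitting
  sends any lift to $\Sigma_{C_\infty}$ to $\lambda_k$. Hence any such
  lift is the weak limit of $\lambda_k$, which proves uniqueness.

  The measures $\lambda_k$ are consistent under splitting. By the
  Kolmogorov extension theorem, there is a stationary random family
  $(y,\Pi_0,\Pi_1,\ldots)$ with $\Pi_k\supset\Pi_{k+1}$ such that
  $(y,\Pi_k)$ has law $\lambda_k$. A cut is erased only at a step at
  which the word that ends there has the form $ab^l$. We claim that
  $\Pi_\infty:=\bigcap_k\Pi_k$ is not empty. If all letters equal $b$
  then nothing is erased. Otherwise choose $i$ with $y_{i+1}\neq b$.
  If the cut $i$ is erased at some step, let $j$ be the end of the
  word created there. From then on, the word ending at $j$ contains
  $y_iy_{i+1}$, so it does not have the form $ab^l$. Hence $j$ is
  never erased.

  A non-empty stationary random subset of $\Z$ is almost surely
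  unbounded in both directions. A string between consecutive points of
  $\Pi_\infty$ belongs to $C_k$ for all large $k$. So
  $(y,\Pi_\infty)\in\Sigma_{C_\infty}$ almost surely, and almost every
  ergodic component of its law is a lift of $P_Y$.
\end{proof}

These examples fall under Proposition \ref{propSource}, so their
transports are inverted by formula (\ref{Inverse}). To see this, call
$y\in\Y^\Z$ \emph{regular} if it is periodic or has no periodic left
tail.

\begin{proposition}
  Let $C$ be obtained from $\Y$ by finitely many augmentations by
  single words, or let $C=C_\infty$. Then $g$ is self-avoiding on
  $\Omega_X:=\set{x:g(x)\text{ is regular}}$. This set has probability
  one under every ergodic measure with a finite mean word length.
\end{proposition}
\begin{proof}
  An irregular sequence has a distinguished position, where its
  periodic tail ends. So irregular sequences form a null set for every
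  stationary measure, and the last claim follows by (\ref{Transport}).

  For every regular $y$, either (a) it has at most one parsing, or (b)
  all its parsings consist of copies of one and the same word. This
  holds for $C=\Y$. Augmentation by $\set{v}$ preserves (b). It also
  preserves (a), unless the unique parsing has a left tail
  $\ldots vvv$. In that case $y$ is periodic, so its unique parsing is
  periodic and consists of copies of $v$, which gives (b). The
  alternative passes to $C_\infty$, since a parsing for $C_\infty$ is
  the limit of its splittings for $C_k$.

  Both (a) and (b) show that $g$ is injective on $\Omega_X$. Suppose
  that $T^jg(x)=g(x')$ with $j>0$ and $x,x'\in\Omega_X$. In case (a),
  $j$ is a cut, so $j\ge\abs{x_1}\ge L_g(x)$. In case (b), we have
  $x'=x=Tx$, so again $j\ge L_g(x)$.
\end{proof}

\section{Mean word length}
\label{secLength}

We now determine how long the words of a finite invertible dictionary
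can be. For an ergodic measure $P$ on $\Y^\Z$, a threshold
$0\le\theta<h(P)$, and $V\ge D$, define
\begin{align}
  M_\theta(P,V):=\sup\set{\mu_C(P):
  C\text{ is $\theta$-invertible and }\abs{C}\le V}.
\end{align}

\begin{theorem}
  \label{theoIID}
  Let $P$ be a fully supported IID source with entropy $h$, and let
  $0\le\theta<h$. Then
  \begin{align}
    \lim_{V\to\infty}\frac{M_\theta(P,V)}{\ln\ln V}
    =\frac{e^\gamma}{h-\theta}.
  \end{align}
  The limit does not change if only prefix-free dictionaries are
  admitted. For $\theta=0$, it does not change if they are moreover
  required to be totally invertible.
\end{theorem}

\begin{theorem}
  \label{theoMarkov}
  Let $P$ be a positive Markov source of any finite order, and let
  $0\le\theta<h(P)$. Then
  \begin{align}
    \frac{1}{\ln D}\le
    \liminf_{V\to\infty}\frac{M_\theta(P,V)}{\ln\ln V}\le
    \limsup_{V\to\infty}\frac{M_\theta(P,V)}{\ln\ln V}<\infty.
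  \end{align}
\end{theorem}
The upper bounds are proved in Section \ref{secUpper} and the lower
bounds in Section \ref{secLower}.

Several ingredients have precedents. The flower automaton, its square,
and the counting of periodic parsings by the logarithm of a generating
function are standard \cite{BerstelOthers10, LindMarcus95}. Removing
the shortest words first is the strategy of Scholtz \cite{Scholtz66},
closely related to the Lazard elimination \cite{PerrinReutenauer18}.
It is also the strategy of systematic T-augmentation, whose relation
to necklaces is described in \cite{GulliverOthers08}. The constant
$e^\gamma$ appears for the same reason as in Mertens' theorem for
periodic orbits \cite{Sharp91}. A similar merging of the shortest
intervals is studied in hierarchical coalescence
\cite{FaggionatoOthers12}. Finally, Littlewood \cite{Littlewood28}
derived $\abs{L(1,\chi)}\le(2e^\gamma+o(1))\ln\ln q$ for a character
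of modulus $q$ from the generalized Riemann hypothesis. In our
setting, $V$ plays the role of $q$, and invertibility supplies the
zero-free region. Littlewood's factor $2$ corresponds to $\theta=h/2$.

\subsection{Proof of the upper bounds}
\label{secUpper}

In this subsection, $P$ is a positive Markov source of order $r\ge0$
with entropy rate $h>\theta$, and $C$ is a $\theta$-invertible
dictionary with at most $V$ words.

\subsubsection{Ambiguous paths}

Let $G$ be the flower graph of $C$. It has a root and, for each
$w\in C$, a directed cycle through the root whose $\abs{w}$ edges are
labeled with the letters of $w$. The cycles share only the root.
Two-sided infinite paths in $G$ are the points of $\Sigma_C$.

The square of $G$ is the graph whose vertices are pairs of vertices of
$G$ and whose edges are pairs of equally labeled edges of $G$. Call a
strongly connected component $K$ of the square \emph{ambiguous} if it
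contains an edge $(e,e')$ with $e\neq e'$. Let $h(K)$ be the upper
exponential growth rate, in $m$, of the number of distinct labels of
paths of length $m$ in $K$.

\begin{proposition}
  \label{propAmbiguous}
  Every ambiguous component satisfies $h(K)\le\theta$.
\end{proposition}
\begin{proof}
  Suppose that $h(K)>\theta+\epsilon$ for some $\epsilon>0$. Fix an
  edge $(e,e')$ of $K$ with $e\neq e'$. For arbitrarily large $m$,
  there is a family $\mathcal{W}_m$ of at least
  $e^{(\theta+\epsilon)m}$ closed paths of length $m$ in $K$ that
  begin with $(e,e')$ and have distinct labels. To obtain it, choose
  one path for each label of a suitable length, keep the paths with
  the most common pair of endpoints, and close them all with the same
  two connecting paths of a bounded length.

  Take two paths $\omega_1,\omega_2$ from one such family, with labels
  $u_1\neq u_2$, and put $\xi:=\omega_1^3\omega_2$. Let $\ell$ be the
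  length of $\xi$, and let $\alpha\neq\beta$ be its two coordinates.
  The label $u_1^3u_2$ is primitive. Indeed, if $u_1^3u_2=v^k$ with
  $k\ge2$ then $u_1^3$ has periods $\abs{u_1}$ and
  $\abs{v}\le2\abs{u_1}$. By the Fine--Wilf theorem \cite{FineWilf65},
  their greatest common divisor is a period of $u_1^3$, hence of $v$
  and of $v^k$. This gives $u_2=u_1$, which is false.

  For a closed path $\omega$ based at the initial vertex of $\xi$,
  consider the path $\xi\omega\xi$ and the occurrences of $\alpha$ in
  its coordinates that start within the part $\xi\omega$. Let
  $\Delta(\omega)$ be their number in the first coordinate minus their
  number in the second. By primitivity, an occurrence of $\alpha$ that
  starts in the first half of $\alpha\alpha$ or $\beta\beta$ must
  start at the first edge. Since $\alpha\neq\beta$, we obtain
  \begin{align}
    \Delta(\xi\omega)=\Delta(\omega)+1.
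  \end{align}

  Now let $m$ be large. If at least half of the paths
  $\omega\in\mathcal{W}_m$ satisfy $\Delta(\omega)\le-1$, call the
  corresponding paths $\xi\omega$ blocks. Otherwise, let the blocks be
  the paths $\xi\xi\omega$ with $\omega\in\mathcal{W}_m$ and
  $\Delta(\omega)\ge0$. Concatenate independent uniformly chosen
  blocks and shift the result by a uniform offset. This yields an
  ergodic measure on paths in $K$. The blocks have equal lengths and
  distinct labels, so the law $P_Y$ of the labels satisfies
  \begin{align}
    h(P_Y)\ge\frac{(\theta+\epsilon)m-\ln 2}{m+2\ell}>\theta.
  \end{align}
  The laws of both coordinates are lifts of $P_Y$. Each block is
  followed by $\xi$, so the blocks contribute non-zero integers of the
  same sign to the difference between the counts of $\alpha$ in the
  two coordinates. Hence the frequencies of $\alpha$ under the two
  lifts differ by at least $1/(m+2\ell)$. This contradicts
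  $\theta$-invertibility.
\end{proof}

\subsubsection{Periodic parsings}

For $u\in\Y^+$, let $N(u)$ be the number of closed paths in $G$
labeled $u$. Equivalently, $N(u)$ counts the parsings of
$\ldots uu;uu\ldots$ that have period $\abs{u}$.

\begin{proposition}
  \label{propPeriodic}
  A path in $G$ is determined by its label and its endpoints. In
  particular, $N$ is bounded. Moreover,
  \begin{align}
    \label{Summable}
    \sum_{u\in\Y^+}\abs{1-N(u)}\rho^{\abs{u}}<\infty
    \quad\text{for }0<\rho<e^{-\theta}.
  \end{align}
\end{proposition}
\begin{proof}
  The uniform IID measure has a lift, so every string labels a path in
  $G$. The diagonal of the square lies in one component $K_0$, and
  $h(K_0)=\ln D>\theta$. By Proposition \ref{propAmbiguous}, $K_0$ is
  not ambiguous. Two different paths with the same label and endpoints
  would make it ambiguous, which proves the first claim.

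  If $N(u)\ge2$ then two different closed paths labeled $u$ form a
  closed path in an ambiguous component. Suppose that $N(u)=0$. A path
  labeled with a high power of $u$ contains a closed path labeled
  $u^k$ for some $k\ge1$. Its rotation by $\abs{u}$ edges is a
  different path, since otherwise $N(u)\ge1$. These two paths again
  form a closed path in an ambiguous component. Hence every $u$ with
  $N(u)\neq1$ labels a path in one of finitely many ambiguous
  components. Proposition \ref{propAmbiguous} and the boundedness of
  $N$ yield (\ref{Summable}).
\end{proof}

\subsubsection{Taylor coefficients}

Statement (\ref{Summable}) is purely qualitative. We now turn it into
an estimate that depends on $C$ only through $\ln V$.

Introduce $d:=D^{r+1}$ complex variables $z_{s,a}$, where $s\in\Y^r$
and $a\in\Y$. For a string $w=w_1\ldots w_m$, let $s\cdot w$ be the
last $r$ letters of $sw$, and put
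\begin{align}
  z(w|s):=\prod_{i=1}^m z_{s\cdot w_1\ldots w_{i-1},\,w_i}.
\end{align}
Define the $D^r\times D^r$ matrix
\begin{align}
  \mC(z)_{s,s'}:=\sum_{w\in C:\ s\cdot w=s'}z(w|s),
\end{align}
and let $\mY(z)$ be the same matrix for the dictionary $\Y$. For
$r=0$, these matrices are scalars. For each $u\in\Y^+$, exactly one
context $s$ satisfies $s\cdot u=s$. We write $z^u:=z(u|s)$ for this
context. The monomial $z^u$ does not change when $u$ is rotated.

For $z$ near the origin, we have
\begin{align}
  \label{Zeta}
  -\ln\det(I-\mC(z))=\sum_{k\ge1}\frac{\tr\mC(z)^k}{k}
  =\sum_{u\in\Y^+}\frac{N(u)}{\abs{u}}z^u.
\end{align}
Indeed, $\tr\mC(z)^k$ is the sum of $z^u$ over the concatenations $u$
of all $k$-tuples of words. A closed path of length $m$ with one of
its $k$ visits to the root marked is the same thing as a $k$-tuple of
words of total length $m$ with one of its $m$ positions marked. This
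gives the second equality. For the dictionary $\Y$, we have $N=1$.
Therefore the series
\begin{align}
  \label{F}
  F(z):=\sum_{u\in\Y^+}\frac{1-N(u)}{\abs{u}}z^u
  =\sum_{\tau}c_\tau z^\tau,
\end{align}
where $\tau$ runs over non-zero multi-indices, satisfies
\begin{align}
  \label{Ratio}
  \det(I-\mC(z))=e^{F(z)}\det(I-\mY(z)).
\end{align}
By (\ref{Summable}), $F$ is holomorphic in the polydisc
$\abs{z_{s,a}}<e^{-\theta}$, so (\ref{Ratio}) holds throughout this
polydisc. Let $\abs{\tau}$ denote the degree of $z^\tau$.

\begin{proposition}
  \label{propCoefficients}
  Put $\Lambda:=4D^r\ln((V+1)(D+1))$. Then
  \begin{align}
    \abs{c_\tau}\le\Lambda e^{\theta\abs{\tau}},
    \qquad
    \Big|\sum_{\abs{\tau}=m}c_\tau\Big|\le\Lambda e^{\theta m}.
  \end{align}
\end{proposition}
\begin{proof}
  We use the argument behind the Borel--Carath\'eodory inequality. Fix
  $\rho<e^{-\theta}\le1$, and let $\langle\cdot\rangle$ be the average
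  over the torus $\abs{z_{s,a}}=\rho$. Let $Q$ be a polynomial with
  $Q(0)=1$ and $\abs{Q}\le A$ on the torus. Jensen's formula gives
  $\langle\ln\abs{Q}\rangle\ge0$, whence
  $\langle\abs{\ln\abs{Q}}\rangle\le2\ln A$.

  On the torus, the absolute row sums of $I-\mC(z)$ are at most $V+1$,
  so $\abs{\det(I-\mC(z))}\le(V+1)^{D^r}$. Similarly,
  $\abs{\det(I-\mY(z))}\le(D+1)^{D^r}$. By (\ref{Ratio}), we obtain
  $\langle\abs{\re F}\rangle\le\Lambda/2$. The Fourier coefficient of
  $\re F$ at the frequency $\tau\neq0$ equals
  $c_\tau\rho^{\abs{\tau}}/2$. So
  $\abs{c_\tau}\rho^{\abs{\tau}}\le\Lambda$, and we let
  $\rho\to e^{-\theta}$. The second bound follows in the same way
  after setting all variables equal.
\end{proof}
\emph{Remark:} This already gives a bound that refers to no source.
Take $r=0$. If all words are longer than $m$ then $N(u)=0$ for
$\abs{u}=m$, so
\begin{align}
  \ln((V+1)(D+1))\ge\frac{(De^{-\theta})^m}{4m}.
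\end{align}
For example, let $D=27$ and $\theta=\frac12\ln 27$. A
$\theta$-invertible dictionary whose words have at least seven letters
contains more than $10^{350}$ words.

\subsubsection{Evaluation at the source}

Let $p=(p_{s,a})$ be the transition probabilities of $P$, and put
$\kappa:=(\min_{s,a}p_{s,a})^r$. Only the first $r$ factors of
$p(u|s)$ depend on $s$, so
\begin{align}
  \label{Comparable}
  p(u|s)\ge\kappa\,p(u|s')\quad\text{for all }u,s,s'.
\end{align}
In particular, $\kappa\le p^u/P(u)\le\kappa^{-1}$. The matrix $\mY(p)$
is stochastic and primitive. Hence the numbers
\begin{align}
  a_m:=\sum_{\abs{u}=m}p^u=\tr\mY(p)^m
\end{align}
converge to $1$ exponentially fast. Since $N$ is bounded, the series
(\ref{F}) converges absolutely at $z=tp$ for $\abs{t}<1$, and
(\ref{Ratio}) holds at these points by analytic continuation in $t$.

Fix $0<\epsilon<(h-\theta)/2$ and put
\begin{align}
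  \label{Cutoff}
  n:=\left\lceil\frac{\ln\Lambda}{h-\theta-2\epsilon}\right\rceil
  =(1+o(1))\frac{\ln\ln V}{h-\theta-2\epsilon}.
\end{align}
Here and below, $o(1)$ refers to $V\to\infty$ and is uniform in $C$.
We estimate $F_m:=\sum_{\abs{\tau}=m}\max\set{c_\tau,0}p^\tau$. Since
$N\ge0$, the coefficient $c_\tau$ is at most $1/\abs{\tau}$ times the
number of strings $u$ with $z^u=z^\tau$. This gives $F_m\le a_m/m$,
which we use for $m\le n$. For $m>n$, we use the same bound on
$c_\tau$ if $p^\tau>e^{-(h-\epsilon)m}$, and Proposition
\ref{propCoefficients} otherwise. There are at most $(m+1)^d$
multi-indices of degree $m$, so
\begin{align}
  F_m\le\sum_{\abs{u}=m:\ p^u>e^{-(h-\epsilon)m}}p^u
  +(m+1)^d\Lambda e^{-(h-\theta-\epsilon)m}.
\end{align}
The first term does not depend on $C$, and it decays exponentially by
(\ref{Deviations}). By (\ref{Cutoff}), the second term is at most
$(m+1)^de^{-\epsilon m}$. Hence $\sum_{m>n}F_m=o(1)$ and
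\begin{align}
  \sup_{0\le t<1}F(tp)\le\sum_{m\le n}\frac{a_m}{m}+o(1).
\end{align}
On the other hand,
\begin{align}
  \det(I-\mY(tp))=(1-t)\exp\Big(-\sum_{m\ge1}\frac{a_m-1}{m}t^m\Big).
\end{align}
Combining these two formulas with (\ref{Ratio}), we see that
$\det(I-\mC(tp))$ is positive for $0\le t<1$, vanishes at $t=1$, and
satisfies
\begin{align}
  \label{Derivative}
  \lim_{t\to1}\frac{\det(I-\mC(tp))}{1-t}
  \le\exp\Big(\sum_{m\le n}\frac1m+o(1)\Big)=(e^\gamma+o(1))n.
\end{align}

\subsubsection{Identification of the lift}
\label{secLift}

It remains to relate the left-hand side of (\ref{Derivative}) to
$\mu_C(P)$. The spectral radius of the non-negative matrix $\mC(tp)$
is one of its eigenvalues. It is continuous in $t$, vanishes at $t=0$,
and differs from $1$ for $0\le t<1$. Since $\det(I-\mC(p))=0$, the
spectral radius of $\mC(p)$ equals $1$. Let $\phi\neq0$ be a
non-negative vector with $\mC(p)\phi=\phi$.

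Suppose first that $r\ge1$. A concatenation of $r$ words has at least
$r$ letters, so the final context does not depend on the initial one.
By (\ref{Comparable}), each row of $\mC(p)^r$ therefore dominates
$\kappa$ times any other row. Hence $\phi_s\ge\kappa\phi_{s'}$ for all
$s,s'$, and $\phi$ is positive. The matrix
$R_{s,s'}:=\mC(p)_{s,s'}\phi_{s'}/\phi_s$ is stochastic, and each row
of $R^r$ dominates $\kappa^2$ times any other row. So $R^r$ contracts
the $\ell^1$ norm of row vectors with zero sum by the factor
$1-\kappa^2$. Consequently, $R$ has a unique stationary distribution
$\pi$, the eigenvalue $1$ is simple, and the other eigenvalues
$\lambda_2,\ldots,\lambda_{D^r}$ satisfy
\begin{align}
  \label{Gap}
  \abs{\lambda_i}\le(1-\kappa^2)^{1/r}.
\end{align}
For $r=0$, we simply have $R=\pi=\phi=1$ and there are no other
eigenvalues.

Let $P_X$ be the ergodic source that starts from $\pi$ and, in context
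$s$, emits the word $w$ with probability
$p(w|s)\phi_{s\cdot w}/\phi_s$ and moves to context $s\cdot w$. A
sequence of words whose concatenation contains $u$ has probability at
most $\kappa^{-2}P(u)$. By Proposition \ref{propPeriodic}, the number
of paths labeled $u$ is bounded, and each path determines the sequence
of words that covers it. Hence $\Phi_C(P_X)$ is bounded by a constant
multiple of $P$. Since it is stationary and $P$ is ergodic, we obtain
$\Phi_C(P_X)=P$. Thus
\begin{align}
  \label{Mean}
  \mu_C(P)=\sum_{s}\pi_s\sum_{w\in C}\abs{w}\,p(w|s)
  \frac{\phi_{s\cdot w}}{\phi_s}.
\end{align}
By the first-order perturbation formula for a simple eigenvalue,
(\ref{Mean}) is the derivative at $t=1$ of the leading eigenvalue of
$\mC(tp)$. So (\ref{Derivative}) reads
\begin{align}
  \mu_C(P)\prod_{i=2}^{D^r}\abs{1-\lambda_i}
  \le(e^\gamma+o(1))\frac{\ln\ln V}{h-\theta-2\epsilon}.
\end{align}
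For $r=0$, the product is empty, and letting $\epsilon\to0$ gives the
upper bound in Theorem \ref{theoIID}. For $r\ge1$, inequality
(\ref{Gap}) bounds the product from below by a positive constant that
depends only on $P$. This gives the upper bound in Theorem
\ref{theoMarkov}.

\subsection{Proof of the lower bounds}
\label{secLower}

Let $P$ be a fully supported IID source with entropy $h>\theta$, and
fix $\epsilon>0$. In this subsection, $o(1)$ refers to $n\to\infty$.

\subsubsection{Construction and size}

Call a string $w$ a \emph{target} if $\abs{w}\le\sqrt n$, or if
$\abs{w}\le n$ and $P(w)\ge e^{-(h+\epsilon)\abs{w}}$. We start from
the dictionary $\Y$ and perform stages $\ell=1,\ldots,n$. At stage
$\ell$, we divide the targets of length $\ell$ in the current
dictionary into as few batches of size at most $e^{\theta\ell}$ as
possible. Then we augment by these batches one after another.

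An augmentation at stage $\ell$ removes only its own batch and creates
only words longer than $\ell$. So the procedure is well defined, and
the final dictionary $C^{(n)}$ contains no target. This dictionary is
prefix-free. By Proposition \ref{propAugmentation}, it is
$\theta$-invertible, and it is totally invertible if $\theta=0$.

There are at most $\max\{D^{\sqrt n},e^{(h+\epsilon)\ell}\}$ targets
of length $\ell$. Since
$\lfloor e^{\theta\ell}\rfloor\ge e^{\theta\ell}/2$, each stage uses
at most $1+D^{\sqrt n}+2e^{(h-\theta+\epsilon)n}$ batches. By
(\ref{Size}), each batch increases $\ln(\abs{C}-1)$ by at most
$\theta n+1$. Hence
\begin{align}
  \label{SizeBound}
  \ln\ln|C^{(n)}|\le(h-\theta+\epsilon+o(1))n.
\end{align}

\subsubsection{Mean word length}

Let the $j$-th batch consist of words of length $\ell_j$ with total
probability $q_j$. For a dictionary $C$, put
$A_C(t):=\sum_{w\in C}P(w)t^{\abs{w}}$. We have
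$1-A_{C[B]}=(1-A_C)(1+A_B)$. So $A:=A_{C^{(n)}}$ satisfies
\begin{align}
  \label{Product}
  1-A(t)=(1-t)\prod_j(1+q_jt^{\ell_j}).
\end{align}
By (\ref{Mean}) with $r=0$, the mean word length is
$\mu_{C^{(n)}}(P)=A'(1)=\prod_j(1+q_j)$.

Let $\eta_n$ be the total probability of the words of $C^{(n)}$ of
length at most $n$. Each of them is longer than $\sqrt n$ and
satisfies $P(w)<e^{-(h+\epsilon)\abs{w}}$. So $\eta_n\to0$ by
(\ref{Deviations}). We take the logarithm of (\ref{Product}) as a
power series, keep the terms of degree at most $n$, and put $t=1$. The
retained terms of $-\ln(1-A(t))$ add up to at most $-\ln(1-\eta_n)$.
Therefore
\begin{align}
  \label{Truncated}
  \sum_j\sum_{1\le i\le n/\ell_j}\frac{(-1)^{i-1}q_j^i}{i}
  \ge\sum_{m\le n}\frac1m+\ln(1-\eta_n)=\ln n+\gamma+o(1).
\end{align}

We need to control the truncation error. Any set of at most
$e^{\theta\ell}$ strings of length $\ell$ has probability at most
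\begin{align}
  e^{-(h-\theta)\ell/2}
  +\sum_{\abs{u}=\ell:\ P(u)>e^{-(h+\theta)\ell/2}}P(u),
\end{align}
which decays exponentially by (\ref{Deviations}). For every $\ell$,
the probability of such a set is also less than $1$, because
$e^{\theta\ell}<D^\ell$. Hence $q_j\le e^{-\delta\ell_j}$ for some
$\delta>0$ that depends only on $P$ and $\theta$. Put
$k_j:=\lfloor n/\ell_j\rfloor\ge n/(2\ell_j)$. The inner sum in
(\ref{Truncated}) differs from $\ln(1+q_j)$ by at most
$q_j^{k_j+1}\le q_je^{-\delta n/2}$. The batches of one stage are
disjoint, so $\sum_jq_j\le n$. The total error is thus at most
$ne^{-\delta n/2}$, and we conclude that
\begin{align}
  \label{MeanBound}
  \mu_{C^{(n)}}(P)\ge(e^\gamma+o(1))n.
\end{align}

For a large $V$, take
$n:=\lfloor\ln\ln V/(h-\theta+2\epsilon)\rfloor$. Then
$|C^{(n)}|\le V$ by (\ref{SizeBound}). Since $\epsilon$ is arbitrary,
(\ref{MeanBound}) completes the proof of Theorem \ref{theoIID}.

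Finally, apply the construction to the uniform source with threshold
$0$. All strings of length at most $n$ are then targets. We obtain a
totally invertible dictionary with at most $V$ words, each longer than
$\lfloor\ln\ln V/(\ln D+2\epsilon)\rfloor$. Its mean word length
exceeds this number for every ergodic source. This completes the proof
of Theorem \ref{theoMarkov}.

\section{Context-dependent spelling}
\label{secContext}

The codes of \cite{Debowski24} allow the spelling of a word to depend
on its neighbors. We show that this freedom removes one logarithm. A
spelling $\psi$ has a \emph{finite context} if it depends on a fixed
finite set of coordinates. For any spelling over $V$ words, Abramov's
formula \cite{Abramov59} implies
\begin{align}
  \label{Abramov}
  h(\Phi_\psi(P_X))\int\abs{\psi}dP_X\le h(P_X)\le\ln V.
\end{align}

\begin{theorem}
  \label{theoContext}
  Let $P$ be a fully supported IID source with entropy $h$. For every
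  sufficiently large $V\equiv1\pmod{D-1}$, there is a spelling $\psi$
  with a finite context over a set $\X$ of $V$ words such that:
  \begin{enumerate}
  \item $\Phi_\psi$ is a bijection from all ergodic measures on
    $\X^\Z$ onto all ergodic measures on $\Y^\Z$;
  \item the preimage of $P$ has the mean word length
    $(1+o(1))\ln V/h$ as $V\to\infty$.
  \end{enumerate}
\end{theorem}
\emph{Remark:} The proof exchanges strings between markers. This is a
standard source of automorphisms and flow equivalences of shifts
\cite{BoyleLindRudolph88, BoyleChuysurichay18}. Here the exchange is
chosen to compress the source.

\begin{proof}
  Write $V=1+k(D-1)$, fix a letter $a$, and put
  \begin{align}
    \X=C:=\set{a^k}\cup\set{a^jb:0\le j<k,\ b\in\Y,\ b\neq a}.
  \end{align}
  Every letter other than $a$ is followed by a cut, and the parsing to
  the right of a cut is forced. The constant sequence of letters $a$
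  is spelled only by the constant sequence of words $a^k$. So $C$ is
  totally invertible. By Section \ref{secLift}, the words under the
  lift of $P$ are IID with probabilities $P(w)$.

  The word $c:=a^k$ will serve as a marker. A \emph{segment} is a
  possibly empty string of words $t\in(C\setminus\set{c})^*$ that
  stands between two consecutive markers. Let $\#t$ be its number of
  words and $\abs{t}$ its number of letters. Under the lift of $P$,
  the segments are IID with distribution $Q(t):=P(tc)$. Put
  $S:=\sum_tQ(t)\abs{tc}$, so that $k\le S<\infty$. The length
  $\abs{tc}$ is a stopping time for the IID letters. By Wald's
  identity, the entropy of $Q$ equals $hS$.

  Let $U$ be the set of words in $C\setminus\set{c}$ of length at
  least $k/2$. We have $(V-1)/2\le\abs{U}\le V$. By the Kraft
  inequality, there is an injection $\sigma$ from segments to $U^*$
  with
  \begin{align}
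    \#\sigma(t)=\left\lceil\frac{-\ln Q(t)}{\ln\abs{U}}\right\rceil.
  \end{align}
  For large $k$ and all $t$, we have
  \begin{align}
    \label{Room}
    \abs{\sigma(t)}\ge\frac k2\cdot
    \frac{\#t\cdot\ln(1/\max_bP(b))}{\ln V}\ge\#t.
  \end{align}
  Let $\mathcal{T}_\infty$ be the set of segments $t\notin U^*$ with
  $\#\sigma(t)\le\#t$. Choose a finite set
  $\mathcal{T}\subset\mathcal{T}_\infty$ such that
  $\sum_{t\in\mathcal{T}_\infty\setminus\mathcal{T}}Q(t)\#t\le1$. The
  sets $\mathcal{T}$ and $\sigma(\mathcal{T})$ are disjoint. Let
  $\iota$ be the involution that exchanges $t$ with $\sigma(t)$ for
  $t\in\mathcal{T}$ and fixes all other segments, including the empty
  one. By (\ref{Room}) and the definition of $\mathcal{T}_\infty$,
  \begin{align}
    \label{Fits}
    \#t\le\abs{\iota(t)}\quad\text{for every segment }t.
  \end{align}

  We define $\psi$ as follows. For each segment $t$ moved by $\iota$,
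  we fix a division of the letters of $\iota(t)$ into $\#t$ non-empty
  strings, which is possible by (\ref{Fits}). These strings spell the
  successive words of $t$. Every other word is spelled as itself.
  Since $\iota$ moves finitely many segments, $\psi$ has a finite
  context.

  We apply Proposition \ref{propSource} to the comma-separated code
  $t\mapsto tc$. It identifies the ergodic measures on $C^\Z$ under
  which $c$ has positive probability with the ergodic measures on
  sequences of segments under which $\#t$ has a finite mean. The
  involution $\iota$ acts on the latter class. Together with the
  identity on measures that avoid $c$, this gives an involution $J$ of
  all ergodic measures on $C^\Z$. We have $\Phi_\psi=\Phi_C\circ J$.
  Indeed, both sides equal $\Phi_C$ on measures that avoid $c$.
  Otherwise, both are the normalized transport of the process of
  segments with $t$ spelled as the letters of $\iota(t)c$. This proves
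  the first claim.

  The preimage of $P$ has IID segments $\iota(t)$, where $t$ has law
  $Q$. Its mean word length is $S/(1+\sum_tQ(t)\#\iota(t))$. The
  segments in $\mathcal{T}_\infty\setminus\mathcal{T}$ contribute at
  most $1$ to the sum. For $t\in U^*$, inequality (\ref{Fits}) gives
  $\#\iota(t)\le\abs{t}\le k\#t$. The total probability $q$ of the
  words in $U$ is exponentially small in $k$. So these segments
  contribute at most $k\sum_jjq^j\le1$ for large $k$. All remaining
  segments satisfy $\#\iota(t)\le\#\sigma(t)$, and they contribute at
  most $hS/\ln\abs{U}+1$. Since $S\ge k$, the mean word length is at
  least
  \begin{align}
    \frac{S}{hS/\ln\abs{U}+4}=(1+o(1))\frac{\ln V}{h}.
  \end{align}
  The opposite inequality is (\ref{Abramov}).
\end{proof}

\section{Open problems}
\label{secProblems}

We have not determined the constant in Theorem \ref{theoMarkov}. Our
estimate gives $e^\gamma/(h-\theta)$ for the product of the mean word
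length and $\prod_{i\ge2}\abs{1-\lambda_i}$. A dictionary that makes
the contexts at consecutive cuts positively correlated might therefore
gain a constant factor. For general ergodic sources, our method gives
no upper bound, because it needs probabilities of strings up to a
bounded factor. Is $M_\theta(P,V)=o(\ln V)$ for every ergodic $P$ with
$h(P)>\theta$?

Theorems \ref{theoIID} and \ref{theoContext} describe two extremes,
with no context and with a very long one. It would be interesting to
know how the optimal mean word length passes from the order
$\ln\ln V$ to the order $\ln V$ as the spelling is given more memory.
In particular, does the double logarithm persist when the spelling is
produced by a transducer with a bounded number of states?

\end{document}
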